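# Optimal Inference for Sparse Linear Classifiers with Separable and Nearly Separable Streaming Data

Claude

*Autonomous unpublished manuscript*

**Abstract:** Existing inference for support vector machine coefficients requires the two classes to overlap. This paper develops inference for a sparse linear boundary when the overlap is small or absent. Consider $N$ observations, $p$ covariates, sparsity $s$ with $s\log p=o(N^{2/5})$, and noise level $\sigma\ge0$. We show that the shortest uniformly valid confidence interval for one coefficient has length of order
$$\frac{\sqrt{s\log p}}{N}+\sqrt{\frac{\sigma}{N}}+\sigma^2 .$$
The rate is attained by a debiased estimator based on a density-convoluted hinge loss. It makes one pass, stores $O(p)$ numbers, and uses neither the design distribution nor the noise distribution. Its studentized error is asymptotically normal whenever $\sigma=o(N^{-1/3})$, including $\sigma=0$, where the labels contain no noise. For Gaussian designs in ultra-high dimension we also determine the exact efficiency bound. It is the Cramér–Rao variance plus an explicit term of order $s\log p/N^2$.

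**Key words and phrases:** Debiased estimator, Density convolution, Minimax confidence interval, Separable data, Streaming data, Support vector machine.

## 1. Introduction

Classifiers are often trained on data that arrive in a stream and have many more features than can be relevant. Besides predicting well, one wants to know which features shape the decision boundary and how precisely their coefficients are determined. The support vector machine (SVM; Cortes and Vapnik, 1995) was designed for classes that a hyperplane separates or nearly separates. Its inference theory, however, excludes this situation.

Earlier work falls into two groups. The first studies the minimizer of the population hinge loss. Koo et al. (2008) obtained a Bahadur representation, and Lian and Fan (2018) and Rybak et al. (2025) allowed the dimension to grow. Rao et al. (2025) used the density-convoluted SVM of Wang et al. (2023) to construct root-$N$ intervals from high-dimensional streams, storing a $p\times p$ matrix over $o(\log N)$ batches; see also Zhou et al. (2026). For generalized linear models, Han et al. (2024) reduced the storage to $O(p)$, and Gao et al. (2026) removed the restriction on the number of batches. All of these results need a population minimizer with a nonsingular Hessian. If two separable classes touch, the hinge risk is positive everywhere and has infimum zero, so there is no minimizer.

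The second group studies estimation of the boundary under small noise. It includes one-bit compressed sensing (Jacques et al., 2013) and logistic regression with a strong signal (Hsu and Mazumdar, 2024; Kuchelmeister and van de Geer, 2024). The closest work is Matsumoto and Mazumdar (2025). For Gaussian designs they show that iterative hard thresholding has $\ell_2$ error $s/N+\sqrt{\sigma s/N}$, up to logarithmic factors. These results give no limiting distribution. Intervals that remain valid without label noise, such as those of Eftekhari et al. (2021) for symmetric designs, have length of order $N^{-1/2}$. To our knowledge, the best possible accuracy for one coefficient was unknown.

In this paper we determine that accuracy.

1. We construct a one-pass debiased estimator with $O(p)$ storage for a general class of designs. For $\sigma=o(N^{-1/3})$ it is asymptotically normal, with standard error of order $\sqrt{s\log p}/N+\sqrt{\sigma/N}$. On separable data this is smaller than the $\ell_2$ rate $s\log p/N$ by the factor $\sqrt{s\log p}$.
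2. We prove a matching lower bound at every noise level, valid for all offline procedures. It shows that the term $\sigma^2$, which takes over at $\sigma\asymp N^{-1/3}$, cannot be avoided.
3. For Gaussian designs we find the exact constant. The proof also gives the exact minimax misclassification rate for sparse separable data, about $0.442\,s\log p/N$.

One fact explains these results. Coefficients that are too weak to be located act as label noise. Consequently, separable data behave like a regular experiment with noise level of order $s\log p/N$.

Section 2 describes the model and the procedure. Section 3 states the results, and Section 4 discusses their limits. All proofs are in the Supplementary Materials.

**Notations.** We write $\|\mathbf a\|_0$ for the number of nonzero entries of $\mathbf a$, $\mathbf a_J$ for $\mathbf a$ with the entries outside $J$ set to zero, and $\mathbf e_j$ for the $j$-th unit vector. The map $T_m$ keeps the $m$ entries of largest magnitude and sets the others to zero. The standard normal density and distribution function are $\phi$ and $\Phi$, and TV is total variation distance. The positive constants $c$ and $C$ may change between occurrences and never depend on $N,p,s$ or $\sigma$. We write $a\asymp a'$ if $ca\le a'\le Ca$, and $a\sim a'$ if $a/a'\to1$.

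## 2. Methodology

### 2.1 Density-convoluted Hinge Loss with Zero Margin

We observe independent copies of $(v,\mathbf x,y)\in\mathbb R\times\mathbb R^p\times\{-1,1\}$, where
$$y=\operatorname{sgn}(v+\mathbf x^\top\boldsymbol\beta^0+\sigma\xi).\tag{2.1}$$
Here $\xi$ is unobserved noise, and $\sigma=0$ gives separable data. A boundary is determined only up to scale, so the coefficient of one continuous covariate $v$ is set to one. The vector $\mathbf x$ may contain an intercept and discrete features. The target is one coefficient $\beta_j^0$.

As the overlap vanishes, the SVM margin shrinks to zero relative to the size of its coefficients. We therefore use the hinge loss with zero margin, $\max(-t,0)$, and smooth it as in Wang et al. (2023). Let $K\le1$ be a symmetric density on $[-1,1]$ with distribution function $\mathcal K$, and put $K_g(t)=K(t/g)/g$. Convolve the loss with $K_g$ and evaluate it at $y(v+\mathbf x^\top\boldsymbol\beta)$. The gradient in $\boldsymbol\beta$ is $\psi_g(\boldsymbol\beta)\mathbf x$, where
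$$\psi_g(\boldsymbol\beta)=\mathcal K\{(v+\mathbf x^\top\boldsymbol\beta)/g\}-\mathbb I(y=1),$$
and the Hessian is $K_g(v+\mathbf x^\top\boldsymbol\beta)\mathbf x\mathbf x^\top$.

The gradient vanishes at every correctly classified point with $|v+\mathbf x^\top\boldsymbol\beta|>g$, so its variance is small when $g$ is small. The Hessian is estimated poorly when $g$ is small. We thus use a narrow bandwidth for the gradient and a much wider one for the Hessian.

### 2.2 Online Thresholding Estimator

Fix positive tuning constants $\eta,\gamma,A$. Divide the stream into consecutive blocks $\mathcal D_1,\mathcal D_2,\dots$ of sizes
$$n_1=\lceil As\log p\rceil,\qquad n_{l+1}=\lfloor(1+\gamma)n_l\rfloor .$$
The blocks only mark update times. Observations may arrive singly or in any number of batches. Set
$$h_l=s\log p/n_l,\qquad g_l=h_l^{1/3},\qquad m=\lceil(1+\gamma^{-2})s\rceil .$$
Starting from $\widehat{\boldsymbol\beta}_0=\mathbf 0$, let $\psi_i$ be $\psi_{h_l}(\widehat{\boldsymbol\beta}_{l-1})$ evaluated at observation $i\in\mathcal D_l$, and define
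$$\widehat{\mathbf S}_l=\frac1{n_l}\sum_{i\in\mathcal D_l}\psi_i\mathbf x_i,\qquad \widehat{\boldsymbol\beta}_l=T_m(\widehat{\boldsymbol\beta}_{l-1}-\eta\widehat{\mathbf S}_l).\tag{2.2}$$
This is a smoothed streaming form of binary iterative hard thresholding (Jacques et al., 2013), with the enlarged support size of Jain et al. (2014).

### 2.3 Online Debiased Estimator

Following Zhang and Zhang (2014) and van de Geer et al. (2014), we correct the estimator along a column of the inverse Hessian. Starting from $\widehat{\boldsymbol\theta}_0=\mathbf 0$, this column is updated by
$$\widehat{\boldsymbol\theta}_l=T_m\{\widehat{\boldsymbol\theta}_{l-1}-\eta(\widehat{\mathbf H}_l\widehat{\boldsymbol\theta}_{l-1}-\mathbf e_j)\},\qquad \widehat{\mathbf H}_l=\frac1{n_l}\sum_{i\in\mathcal D_l}K_{g_l}(v_i+\mathbf x_i^\top\widehat{\boldsymbol\beta}_{l-1})\mathbf x_i\mathbf x_i^\top .\tag{2.3}$$
After $N$ observations, let $b$ be the last completed block. The debiased estimator and its standard error are
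$$\widetilde\beta_j=\widehat\beta_{b-1,j}-\widehat{\boldsymbol\theta}_{b-1}^\top\widehat{\mathbf S}_b,\qquad \widetilde\nu=\frac1{n_b}\Big\{\sum_{i\in\mathcal D_b}(\psi_i\mathbf x_i^\top\widehat{\boldsymbol\theta}_{b-1})^2\Big\}^{1/2}.\tag{2.4}$$

> **Algorithm 1: Online debiased procedure**
>
> Set $\widehat{\boldsymbol\beta}_0=\widehat{\boldsymbol\theta}_0=\mathbf 0$. For $l=1,2,\dots$:
> 1. Add each observation of $\mathcal D_l$ to the running sums for $\widehat{\mathbf S}_l$, $\widehat{\mathbf H}_l\widehat{\boldsymbol\theta}_{l-1}$ and $\widetilde\nu$, and then discard it.
> 2. Report $\widetilde\beta_j\pm\Phi^{-1}(1-\alpha/2)\,\widetilde\nu$, using (2.4) with $b=l$.
> 3. Update the two vectors by (2.2) and (2.3).

The matrix $\widehat{\mathbf H}_l$ is never formed. The storage and the time per observation are both $O(p)$, and neither $\sigma$ nor $N$ is an input.

## 3. Theoretical Results

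Put $u=v+\mathbf x^\top\boldsymbol\beta^0$. Let $F(\cdot\mid\mathbf x)$ and $f(\cdot\mid\mathbf x)$ be the conditional distribution function and density of $-u$, and define $\mathbf H=\mathbb E\{f(0\mid\mathbf x)\mathbf x\mathbf x^\top\}$. Fix a constant $M\ge10$.

**Assumption 1.** $\|\boldsymbol\beta^0\|_0\le s$ and $\|\boldsymbol\beta^0\|_2\le M$. Moreover, $(\mathbb E|\mathbf a^\top\mathbf x|^q)^{1/q}\le M\sqrt q\,\|\mathbf a\|_2$ for all $\mathbf a$ and $q\ge1$.

**Assumption 2.** The density $f(\cdot\mid\mathbf x)$ is bounded by $M$ and is $M$-Lipschitz. The smallest eigenvalue of $\mathbf H$ is at least $1/M$.

**Assumption 3.** Given $\mathbf x$, the noise $\xi$ is independent of $v$, with $\mathbb E(\xi\mid\mathbf x)=0$, $\mathbb E(\xi^2\mid\mathbf x)\le M$ and $\mathbb E(|\xi|\mid\mathbf x)\ge1/M$.

**Assumption 4.** The vector $\boldsymbol\theta^0=\mathbf H^{-1}\mathbf e_j$ satisfies $\|\boldsymbol\theta^0\|_0\le s$.

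**Remark 1.** Assumptions 2 and 4 are the counterparts of the conditions of Rao et al. (2025) on one continuous covariate and on the inverse Hessian. Assumption 3 is of the special regressor type (Lewbel, 2000). It allows asymmetric and heteroscedastic noise and imposes nothing when $\sigma=0$.

Let $\mathcal P(s,\sigma)$ be the set of models (2.1) that satisfy Assumptions 1–4. Throughout,
$$N\to\infty,\qquad s\ge2,\qquad p\ge\max(N,s^4),\qquad s\log p=o(N^{2/5}),\tag{3.1}$$
and $\sigma\in[0,1]$ may depend on $N$. Write
$$h=s\log p/N,\qquad \tau=\sigma+h .$$
We call $\tau$ the effective noise level.

### 3.1 Estimation Error of the Online Estimator

**Theorem 1.** *There are constants $\eta,\gamma,A,\sigma_0,C>0$, depending only on $M$, with the following property. For $\sigma\le\sigma_0$ and every model in $\mathcal P(s,\sigma)$, with probability at least $1-C(\log N)/p$,*
$$\|\widehat{\boldsymbol\beta}_l-\boldsymbol\beta^0\|_2\le C(\sqrt{\tau h}+\sigma^2),\qquad \|\widehat{\boldsymbol\theta}_l-\boldsymbol\theta^0\|_2\le C(h^{1/3}+\sigma^2),\qquad l=b-1,b .$$

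On separable data the first bound is $Cs\log p/N$. These tuning constants are used from now on.

### 3.2 Asymptotic Normality of the Online Debiased Estimator

**Theorem 2.** *The following statements hold uniformly over $\mathcal P(s,\sigma)$.*

*(i) If $\sigma\le\sigma_0$, then $\widetilde\beta_j-\beta_j^0=O_P(\sqrt{\tau/N}+\sigma^2)$.*

*(ii) If $\sigma=o(N^{-1/3})$, then*
$$\frac{\widetilde\beta_j-\beta^0_j}{\widetilde\nu}\ \xrightarrow{d}\ N(0,1),$$
*and $c\sqrt{\tau/N}\le\widetilde\nu\le C\sqrt{\tau/N}$ with probability tending to one.*

The interval of Algorithm 1 therefore has asymptotically exact coverage, and its length adapts to the unknown $\sigma$.

**Remark 2.** The convolution is needed here for coverage. Suppose that the gradient is not smoothed, $\sigma=0$, and $\boldsymbol\beta^0=t\mathbf e_j$ with $0<t=o(1/N)$. With probability tending to one, the initial value makes no mistake. The interval is then $\{0\}$ and misses $t$. The bandwidth $h_l$ keeps the expected number of nonzero terms in (2.4) at least of order $s\log p$.

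### 3.3 Minimax Length of Confidence Intervals

Let $\mathcal L_\alpha(s,\sigma)$ be the infimum of all $r$ for which some estimator $\bar\beta_j$ satisfies $P(|\bar\beta_j-\beta_j^0|\le r)\ge1-\alpha$ throughout $\mathcal P(s,\sigma)$. The estimator may use the entire sample, the values of $s$ and $\sigma$, and unlimited computation.

**Theorem 3.** *For fixed $\alpha\in(0,1/2)$ and all $\sigma\in[0,1]$,*
$$\mathcal L_\alpha(s,\sigma)\asymp\frac{\sqrt{s\log p}}N+\sqrt{\frac\sigma N}+\sigma^2 .$$

The dominant term changes at $\sigma\asymp s\log p/N$ and at $\sigma\asymp N^{-1/3}$. By Theorem 2, the restriction to one pass and $O(p)$ storage costs at most a constant factor.

The first term comes from a comparison of experiments. Let $P_{\boldsymbol\beta,\sigma}$ be the law of $(v,\mathbf x,y)$ in (2.1) when $\boldsymbol\beta^0=\boldsymbol\beta$ and $(v,\mathbf x,\xi)\sim N(\mathbf 0,\mathbf I_{p+2})$. Define
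$$R_{\boldsymbol\beta}=(1+\|\boldsymbol\beta\|_2^2)^{1/2},\qquad c_0=2\phi(0)\int_{\mathbb R}\frac{\phi(t)^2}{\Phi(t)}\,dt\approx0.7206 .$$
In this model $\mathbf H^{-1}=R_{\boldsymbol\beta}(\mathbf I+\boldsymbol\beta\boldsymbol\beta^\top)/\phi(0)$. Hence the model belongs to $\mathcal P(s,\sigma)$ if $\boldsymbol\beta$ is $s$-sparse and $\|\boldsymbol\beta\|_2\le1$. Any other fixed ball is covered by enlarging $M$.

**Proposition 1.** *There are finite constants $c_a$, $0<a<1$, with $c_a\to c_0$ as $a\to0$, such that the following holds. Let $\boldsymbol\beta$ be supported in $J$, let $k,W$ be positive integers with $kW\le p-|J|$, and let $\bar\sigma>\sigma\ge0$. There is a random $k$-sparse vector $\mathbf w$, supported outside $J$ and with $\|\mathbf w\|_2\le\bar\sigma$, such that for every $N$,*
$$\mathrm{TV}\big(\mathbb E_{\mathbf w}P^N_{\boldsymbol\beta+\mathbf w,\sigma},\,P^N_{\boldsymbol\beta,\bar\sigma}\big)\le2k\exp\Big[-\frac a{1+a}\Big\{\log W-\frac{c_aN(\bar\sigma-\sigma)}{kR_{\boldsymbol\beta}}\Big\}\Big].$$

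Thus, when $\log k=o(\log p)$, each weak coefficient can imitate an increase of almost $R_{\boldsymbol\beta}\log p/(c_0N)$ in the noise level.

**Remark 3.** Exchanging weak coefficients for noise is a familiar device in linear regression (Cai and Guo, 2017; Reeves et al., 2019). Scarlett and Cevher (2017) give related information thresholds for support recovery. Our proof borrows unequal amplitudes from sparse superposition codes (Joseph and Barron, 2014) and a moment bound from channel resolvability (Hayashi, 2006). The lower bound $\sigma^2$ uses a hidden partition in the manner of Robins and Ritov (1997).

### 3.4 The Exact Efficiency Bound

Define
$$V(\boldsymbol\beta,\sigma)=(1+\beta_j^2)\left\{\frac{R_{\boldsymbol\beta}\,\sigma}{c_0N}+\frac{R_{\boldsymbol\beta}^2\,s\log p}{c_0^2N^2}\right\}.$$
Let $\mathcal B$ be the set of $s$-sparse vectors in an arbitrary fixed Euclidean ball centered at zero.

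**Theorem 4.** *In the model $P_{\boldsymbol\beta,\sigma}$, suppose in addition that $s\to\infty$, $\log N=o(\log p)$ and $\sigma=o(N^{-1/3})$.*

*(i) For each $\epsilon>0$ there are statistics $\check\beta_j$ and $\check\nu$, not depending on $\sigma$, such that uniformly over $\boldsymbol\beta\in\mathcal B$,*
$$(\check\beta_j-\beta_j)/\check\nu\xrightarrow{d}N(0,1),\qquad P\{\check\nu^2\le(1+\epsilon)V(\boldsymbol\beta,\sigma)\}\to1 .$$

*(ii) Let $\|\boldsymbol\beta^*\|_2=O(1)$ and $\|\boldsymbol\beta^*\|_0=o(s)$. For every $z>0$ and every sequence of estimators $\bar\beta_j$,*
$$\limsup_{N\to\infty}\ \inf_{\|\boldsymbol\beta\|_0\le s,\ \|\boldsymbol\beta-\boldsymbol\beta^*\|_2\le N^{-1/3}}P^N_{\boldsymbol\beta,\sigma}\Big\{|\bar\beta_j-\beta_j|\le z\sqrt{V(\boldsymbol\beta^*,\sigma)}\Big\}\le2\Phi(z)-1 .$$

The first part of $V$ is the small-noise Cramér–Rao variance of probit regression. The second part is the cost of not knowing the support, and it remains when $\sigma=0$. Near $\boldsymbol\beta=\mathbf 0$, the optimal standard error for separable data is $\sqrt{s\log p}/(c_0N)\approx1.388\sqrt{s\log p}/N$. The estimator in (i) is offline and searches over supports.

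**Corollary 1.** *Under the conditions of Theorem 4 with $\sigma=0$, put $e_N=s\log p/(\pi c_0N)$ and fix $\epsilon>0$. Some classifier has misclassification probability at most $(1+\epsilon)e_N$ with probability tending to one, uniformly over $\mathcal B$. For every classifier, the smallest probability over $\mathcal B$ of achieving $(1-\epsilon)e_N$ tends to zero.*

The constant $1/(\pi c_0)\approx0.442$ agrees with the one that Opper and Haussler (1991) obtained by the replica method for the dense perceptron. Here $s\log p$ takes the place of the dimension.

## 4. Conclusion

A sparse linear boundary admits normal inference when the classes are separable, and the intervals are then much shorter than root-$N$ intervals. The variance is governed by the effective noise level $\sigma+s\log p/N$. A one-pass procedure with linear storage attains the minimax rate.

Several limits remain. Our target is the boundary in (2.1), so the results do not cover the hinge minimizer under fixed overlap and misspecification. The tuning uses bounds on $s$ and $M$, and we have not studied it numerically. We do not claim that the exponent $2/5$ in (3.1) or Assumption 4 is necessary. Finally, we do not know whether a polynomial-time method can attain the constant in Theorem 4.

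## Supplementary Materials

We use Bernstein's inequality in the following form. If $Z_1,\dots,Z_n$ are i.i.d. and $\mathbb E|Z_1|^q\le q!\,B_1B_2^{q-2}$ for all integers $q\ge2$, then their average is within $C(\sqrt{B_1t/n}+B_2t/n)$ of its mean with probability at least $1-2e^{-t}$.

### S1. Technical Lemmas

**Lemma S1.** *Fix $\boldsymbol\beta$ and $g\in(0,1]$. Put $\boldsymbol\delta=\boldsymbol\beta-\boldsymbol\beta^0$, $\psi=\psi_g(\boldsymbol\beta)$ and $\rho=(\mathbf x^\top\boldsymbol\delta)^2+g^2+\sigma^2$. Then:*

*(a) $\mathbb E(\psi\mid\mathbf x)=F(\mathbf x^\top\boldsymbol\delta\mid\mathbf x)-F(0\mid\mathbf x)+O(g^2+\sigma^2)=f(0\mid\mathbf x)\mathbf x^\top\boldsymbol\delta+O(\rho)$.*

*(b) $\mathbb E|\psi\,\mathbf a^\top\mathbf x|^q\le(C\sqrt q)^q(\|\boldsymbol\delta\|_2+g+\sigma)$ for unit vectors $\mathbf a$ and $q\ge1$.*

*(c) $\mathbb E(\psi^2\mid\mathbf x)\ge c(g+\sigma)f(0\mid\mathbf x)-C\rho$.*

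*(d) $\mathbb E\{K_g(v+\mathbf x^\top\boldsymbol\beta)\mid\mathbf x\}$ is at most $M$ and equals $f(0\mid\mathbf x)+O(|\mathbf x^\top\boldsymbol\delta|+g)$.*

*Proof.* Condition on $\mathbf x$ and write $t=\mathbf x^\top\boldsymbol\delta$. If $Z$ is an independent variable with density $K$, then almost surely
$$\psi=\mathbb E_Z\{\mathbb I(-u<t+gZ)-\mathbb I(-u<\sigma\xi)\}.$$
Hence $\mathbb E\psi=\mathbb EF(t+gZ)-\mathbb EF(\sigma\xi)$. Part (a) follows from $|F(r+r')-F(r)-f(r)r'|\le Mr'^2/2$ and $\mathbb EZ=\mathbb E\xi=0$.

The same representation gives $|\psi|\le1$ and $\mathbb E|\psi|\le C(|t|+g+\sigma)$. Multiplying by $|\mathbf a^\top\mathbf x|^q$, integrating over $\mathbf x$ and applying the Cauchy–Schwarz inequality proves (b).

For (c), note that $|\psi|\ge1/4$ on each of the events $\{|u+t|\le g/4\}$ and $\{y\ne\operatorname{sgn}(u+t)\}$. The first has probability $f(0)g/2+O(\rho)$. The second has probability
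$$\mathbb E|F(t)-F(\sigma\xi)|=f(0)\,\mathbb E|t-\sigma\xi|+O(\rho).$$
Jensen's inequality gives $|t|\le\mathbb E|t-\sigma\xi|$. Thus $\sigma/M\le\mathbb E|\sigma\xi|\le2\mathbb E|t-\sigma\xi|$, which proves (c).

Finally, the expectation in (d) equals $\mathbb Ef(t+gZ)$. ∎

**Lemma S2.** *If $\mathbf z$ is $s$-sparse and $\mathbf a=\mathbf z+\mathbf a_1+\mathbf a_2$, then*
$$\|T_m(\mathbf a)-\mathbf z\|_2\le(1+\gamma)\big(\|\mathbf a_1\|_2+\sqrt{m+s}\,\|\mathbf a_2\|_\infty\big).$$

*Proof.* Let $I$ be the set kept by $T_m$, and let $J$ be the support of $\mathbf z$. Then $T_m(\mathbf a)-\mathbf z=(\mathbf a-\mathbf z)_{I\cup J}-\mathbf a_{J\setminus I}$. The at most $s$ entries of $\mathbf a$ on $J\setminus I$ are no larger in magnitude than its at least $m-s$ entries on $I\setminus J$. On the latter set, $\mathbf a=\mathbf a-\mathbf z$. Therefore
$$\|\mathbf a_{J\setminus I}\|_2\le\sqrt{s/(m-s)}\,\|(\mathbf a-\mathbf z)_{I\cup J}\|_2\le\gamma\|(\mathbf a-\mathbf z)_{I\cup J}\|_2 .$$
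The claim follows because $|I\cup J|\le m+s$. ∎

### S2. Proof of Theorem 1

*Population contraction.* Let $\mathbf G(\boldsymbol\delta)=\mathbb E[\{F(\mathbf x^\top\boldsymbol\delta\mid\mathbf x)-F(0\mid\mathbf x)\}\mathbf x]$ and $L=2M^3$. Both $\|\mathbf G(\boldsymbol\delta)\|_2$ and $\|\mathbf H\boldsymbol\delta\|_2$ are at most $L\|\boldsymbol\delta\|_2$. Moreover,
$$\boldsymbol\delta^\top\mathbf G(\boldsymbol\delta)\ge\|\boldsymbol\delta\|_2^2/M-C\|\boldsymbol\delta\|_2^3\ge\|\boldsymbol\delta\|_2^2/(2M)$$
when $\|\boldsymbol\delta\|_2\le r_*$, for a constant $r_*\le1$. The function $t\mapsto\boldsymbol\delta^\top\mathbf G(t\boldsymbol\delta)$ is nondecreasing. Hence $\boldsymbol\delta^\top\mathbf G(\boldsymbol\delta)\ge\mu\|\boldsymbol\delta\|_2^2$ for $\|\boldsymbol\delta\|_2\le M$, where $\mu=r_*/(2M^2)$.

Take $\eta=\mu/L^2$ and $\gamma=\eta\mu/8$. Expanding the squared norms gives
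$$\|\boldsymbol\delta-\eta\mathbf G(\boldsymbol\delta)\|_2\le(1-4\gamma)\|\boldsymbol\delta\|_2\quad(\|\boldsymbol\delta\|_2\le M),\qquad\|\mathbf I-\eta\mathbf H\|_2\le1-4\gamma.\tag{S.1}$$
For large $A$ the block sizes grow geometrically. Thus $n_b\asymp N$, $b\le C\log N$ and $h_l\le1$.

*The coefficient vector.* Put $r_l=\|\widehat{\boldsymbol\beta}_l-\boldsymbol\beta^0\|_2$. Condition on the earlier blocks and suppose $r_{l-1}\le M$. By Lemma S1(a), $\mathbb E\widehat{\mathbf S}_l$ is within $C(h_l^2+\sigma^2)$ of $\mathbf G(\widehat{\boldsymbol\beta}_{l-1}-\boldsymbol\beta^0)$ in $\ell_2$. By Lemma S1(b) and Bernstein's inequality, with probability at least $1-1/p$,
$$\sqrt{m+s}\,\|\widehat{\mathbf S}_l-\mathbb E\widehat{\mathbf S}_l\|_\infty\le C\sqrt{h_l(r_{l-1}+h_l+\sigma)} .$$
Apply Lemma S2, (S.1) and the inequality $C\sqrt{h_lr_{l-1}}\le\gamma r_{l-1}+C^2h_l/\gamma$. This gives
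$$r_l\le(1-2\gamma)r_{l-1}+C_1a_l,\qquad a_l=h_l+\sqrt{\sigma h_l}+\sigma^2,\tag{S.2}$$
where $C_1$ does not depend on $A$.

Choose $A$ large and $\sigma_0$ small so that $C_1a_1\le2\gamma M$. Then $r_l\le M$ at every step. Let $C'=\max(C_1/\gamma,M/h_1)$, so that $r_0\le C'a_1$. If $r_{l-1}\le C'a_l$, then (S.2) gives
$$r_l\le(1-\gamma)C'a_l\le C'a_{l+1},$$
because $a_l\le(1+\gamma)a_{l+1}$. This proves the first bound.

*The debiasing direction.* Put $t_l=\|\widehat{\boldsymbol\theta}_l-\boldsymbol\theta^0\|_2$ and $\boldsymbol\theta=\widehat{\boldsymbol\theta}_{l-1}$. The argument of $T_m$ in (2.3) equals
$$\boldsymbol\theta^0+(\mathbf I-\eta\mathbf H)(\boldsymbol\theta-\boldsymbol\theta^0)-\eta(\widehat{\mathbf H}_l-\mathbf H)\boldsymbol\theta .$$
Lemma S1(d) gives $\|(\mathbb E\widehat{\mathbf H}_l-\mathbf H)\boldsymbol\theta\|_2\le C(r_{l-1}+g_l)\|\boldsymbol\theta\|_2$. It also bounds the $q$-th absolute moment of each coordinate of a summand of $\widehat{\mathbf H}_l\boldsymbol\theta$ by $Mg_l^{1-q}(Cq\|\boldsymbol\theta\|_2)^q$. Hence, with probability at least $1-1/p$,
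$$\sqrt{m+s}\,\|(\widehat{\mathbf H}_l-\mathbb E\widehat{\mathbf H}_l)\boldsymbol\theta\|_\infty\le C\|\boldsymbol\theta\|_2\big(\sqrt{h_l/g_l}+h_l/g_l\big)\le C\|\boldsymbol\theta\|_2h_l^{1/3}.$$
Since $\|\boldsymbol\theta\|_2\le M+t_{l-1}$, Lemma S2 yields
$$t_l\le(1-3\gamma)t_{l-1}+C_2(1+t_{l-1})a_l',\qquad a_l'=h_l^{1/3}+\sigma^2 .$$
Decrease $\sigma_0$ so that $C_2\sigma_0^2\le\gamma/2$. After a bounded number of blocks, $C_2a_l'\le\gamma$. Up to that point $t_l\le C$ and $a_l'\ge c$. From then on the recursion has the form (S.2), and the same induction gives $t_l\le Ca'_{l+1}$. A union bound over the blocks completes the proof. ∎

### S3. Proof of Theorem 2

Condition on the first $b-1$ blocks, on the event that the bounds of Theorem 1 hold for $l=b-1$. Write
$$\boldsymbol\delta=\widehat{\boldsymbol\beta}_{b-1}-\boldsymbol\beta^0,\qquad\boldsymbol\theta=\widehat{\boldsymbol\theta}_{b-1},\qquad Z_i=\psi_i\mathbf x_i^\top\boldsymbol\theta\quad(i\in\mathcal D_b).$$
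Then $\|\boldsymbol\delta\|_2\le C\tau$, $\|\boldsymbol\theta\|_2\le C$, and
$$\widetilde\beta_j-\beta_j^0=(\delta_j-\mathbb EZ_i)-\frac1{n_b}\sum_{i\in\mathcal D_b}(Z_i-\mathbb EZ_i).$$
Since $\delta_j=\boldsymbol\theta^{0\top}\mathbf H\boldsymbol\delta$, Lemma S1(a) gives
$$|\delta_j-\mathbb EZ_i|\le C(\|\boldsymbol\theta-\boldsymbol\theta^0\|_2\|\boldsymbol\delta\|_2+\tau^2)\le C(h^{5/6}\tau^{1/2}+\sigma^2).$$
By (3.1), $h^{5/6}=o(N^{-1/2})$. The bias is therefore $o(\sqrt{\tau/N})+O(\sigma^2)$. Lemma S1(b) gives $\mathbb E|Z_i|^q\le C\tau$ for $1\le q\le4$, and Chebyshev's inequality proves (i).

In case (ii) the bias is $o(\sqrt{\tau/N})$. Also $\|\boldsymbol\theta-\boldsymbol\theta^0\|_2\to0$ and $\|\boldsymbol\theta^0\|_2\ge1/L$. Lemma S1(c) gives
$$\mathbb EZ_i^2\ge c\tau\,\boldsymbol\theta^\top\mathbf H\boldsymbol\theta-C\tau^2\ge c\tau .$$
Thus $\operatorname{Var}(Z_i)\sim\mathbb EZ_i^2\asymp\tau$. The Berry–Esseen error of the standardized sum is $O\{(N\tau)^{-1/2}\}$. The ratio $n_b\widetilde\nu^2/\mathbb EZ_i^2$ has mean one and variance $O\{(N\tau)^{-1}\}$. Both errors vanish because $N\tau\ge s\log p\to\infty$. ∎

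### S4. Proof of Proposition 1

For $0\le l\le k$ put $\bar\sigma_l=\sigma+l(\bar\sigma-\sigma)/k$, and for $l\ge1$ put $w_l=(\bar\sigma_l^2-\bar\sigma_{l-1}^2)^{1/2}$. Take disjoint sets $J_1,\dots,J_k$ of size $W$ outside $J$. Draw $i_l$ uniformly from $J_l$, independently, and let $\mathbf w=\sum_lw_l\mathbf e_{i_l}$. Then $\|\mathbf w\|_2^2=\bar\sigma^2-\sigma^2$.

Let $Q_l$ be the mixture law of the sample with noise level $\bar\sigma_l$ and coefficient vector $\boldsymbol\beta^{(l)}=\boldsymbol\beta+\sum_{l'>l}w_{l'}\mathbf e_{i_{l'}}$. The two laws in the proposition are $Q_0$ and $Q_k$. By the triangle inequality and convexity, it suffices to compare $Q_{l-1}$ with $Q_l$ for fixed $i_{l+1},\dots,i_k$.

The variable $U=v+\mathbf x^\top\boldsymbol\beta^{(l)}$ has density at most $\phi(0)/R_{\boldsymbol\beta}$. The likelihood ratio is $W^{-1}\sum_{d\in J_l}\Lambda_d$, where
$$\Lambda_d=\prod_{i=1}^N\frac{\Phi\{y_i(U_i+w_lx_{id})/\bar\sigma_{l-1}\}}{\Phi(y_iU_i/\bar\sigma_l)}$$
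and $\Phi(t/0)$ means $\mathbb I(t>0)$. Under $Q_l$, given all pairs $(U_i,y_i)$, the $\Lambda_d$ are i.i.d. with mean one.

Independent centered variables satisfy $\mathbb E|\sum_d Z_d|^{1+a}\le2\sum_d\mathbb E|Z_d|^{1+a}$ (von Bahr and Esseen, 1965). Also $\mathbb E|\Lambda_d-1|^{1+a}\le2\mathbb E\Lambda_d^{1+a}$. The total variation distance is therefore at most
$$2\big(W^{-a}\,\mathbb E\Lambda_d^{1+a}\big)^{1/(1+a)}.\tag{S.3}$$

Write $\mathbb E\Lambda_d^{1+a}=(1+D)^N$ and $r=w_l^2/\bar\sigma_l^2$. For a standard Brownian motion $B$, put $X_z=(t+B_z)/\sqrt{1-z}$. Then $\Phi(X_z)$ is a martingale with differential $\phi(X_z)(1-z)^{-1/2}dB_z$. Substitute $U=\bar\sigma_lt$ and use the symmetry between the two labels. Itô's formula then gives
$$\begin{aligned}D&\le\frac{2\phi(0)\bar\sigma_l}{R_{\boldsymbol\beta}}\int\frac{\mathbb E\Phi(X_r)^{1+a}-\Phi(t)^{1+a}}{\Phi(t)^a}\,dt\\&=\frac{a(1+a)\phi(0)\bar\sigma_l}{R_{\boldsymbol\beta}}\int_0^r\!\!\int\frac{\mathbb E\{\Phi(X_z)^{a-1}\phi(X_z)^2\}}{\Phi(t)^a}\,dt\,\frac{dz}{1-z}.\end{aligned}$$
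The density bound applies because the first integrand is nonnegative by Jensen's inequality. The case $r=1$ follows by passing to the limit.

Now change variables to $t=x\sqrt{1-z}-B_z$. With $G=B_z/\sqrt z\sim N(0,1)$, we have $|t|\le(x^2+G^2)^{1/2}$. Moreover,
$$\bar\sigma_l\int_0^r(1-z)^{-1/2}dz=2(\bar\sigma_l-\bar\sigma_{l-1})=2(\bar\sigma-\sigma)/k .$$
Hence $D\le ac_a(\bar\sigma-\sigma)/(kR_{\boldsymbol\beta})$, where
$$c_a=2(1+a)\phi(0)\int\frac{\phi(x)^2}{\Phi(x)}\,\mathbb E\big[\Phi\{-(x^2+G^2)^{1/2}\}^{-a}\big]\,dx .$$
The bound $1/\Phi(-t)\le C(1+t)e^{t^2/2}$ for $t\ge0$ shows that $c_a<\infty$ when $a<1$. Dominated convergence gives $c_a\to c_0$. Insert $(1+D)^N\le e^{ND}$ into (S.3) and sum over $l$. ∎

### S5. Proofs of Theorem 3 and Theorem 4(ii)

Put $\lambda=\phi/\Phi$. Suppose that $U\sim N(0,1)$ and $P(y\mid U)=\Phi(yU/\kappa)$. Then
$$X=yU/\kappa\quad\text{has density}\quad2\kappa\,\phi(\kappa x)\Phi(x).\tag{S.4}$$
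Integration by parts, with the antiderivative $x\Phi+\phi$ of $\Phi$, shows that $-\int\Phi\log\Phi=\int\phi^2/\Phi$. Also $\lambda'\Phi=\phi'-\phi^2/\Phi$. Consequently, as $\kappa\to0$,
$$\mathbb E\lambda(X)^2=-\mathbb E\lambda'(X)\sim c_0\kappa,\qquad-\mathbb E\log\Phi(X)\sim c_0\kappa .\tag{S.5}$$

**Lemma S3.** *Let $\|\boldsymbol\beta^*\|_2=O(1)$, $\bar\sigma\to0$ and $N\bar\sigma\to\infty$. Put $\nu^2=(1+\beta_j^{*2})R_{\boldsymbol\beta^*}\bar\sigma/(c_0N)$. For $t\in\mathbb R$ define*
$$t'=\frac{t\nu}{1+\beta_j^{*2}},\qquad\boldsymbol\beta^t=\frac{\boldsymbol\beta^*+t'\mathbf e_j}{1-\beta_j^*t'},\qquad\bar\sigma^t=\frac{\bar\sigma}{1-\beta_j^*t'} .$$
*For every $z>0$ and every sequence of estimators,*
$$\inf_{I\subset\mathbb R\text{ finite}}\ \limsup_{N\to\infty}\ \min_{t\in I}P^N_{\boldsymbol\beta^t,\bar\sigma^t}(|\bar\beta_j-\beta_j^t|\le z\nu)\le2\Phi(z)-1 .$$

*Proof.* The variables $U=(v+\mathbf x^\top\boldsymbol\beta^*)/R_{\boldsymbol\beta^*}$ and $Z=(x_j-\beta_j^*v)/(1+\beta_j^{*2})^{1/2}$ are independent standard normals. Put $\kappa=\bar\sigma/R_{\boldsymbol\beta^*}$, $X=yU/\kappa$ and $\varepsilon=t/\sqrt{c_0N\kappa}$. The conditional likelihood of a label under parameter $t$ is $\Phi(X+\varepsilon yZ)$.

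The functions $\lambda,\lambda',\lambda''$ are bounded in magnitude by $Ce^{-x}$. Under $t=0$, the variable $Z$ is independent of $(X,y)$, and (S.4) gives $\mathbb Ee^{-qX}=O(\kappa)$ for fixed $q\ge1$. The log-likelihood ratio is therefore
$$\varepsilon\sum_iy_iZ_i\lambda(X_i)+\frac{\varepsilon^2}2\sum_iZ_i^2\lambda'(X_i)+O_P(N\kappa|\varepsilon|^3).$$
By (S.5), Lyapunov's theorem and Chebyshev's inequality, this equals $tG_N-t^2/2+o_P(1)$ with $G_N\xrightarrow{d}N(0,1)$. In addition, $(\beta_j^t-\beta_j^*)/\nu\to t$.

Under these two conditions, the local asymptotic minimax theorem (van der Vaart and Wellner, 1996, Theorem 3.11.5) gives
$$\sup_{I\text{ finite}}\liminf_N\max_{t\in I}\mathbb E_t\,q\{(\bar\beta_j-\beta_j^t)/\nu\}\ge\int q\phi$$
for every nonnegative loss $q$ with closed, convex and symmetric sublevel sets. Take $q(x)=\mathbb I(|x|>z)$. ∎

*Proof of Theorem 4(ii).* Fix $\epsilon\in(0,1)$. Apply Lemma S3 with $\bar\sigma=\sigma+(1-\epsilon)R_{\boldsymbol\beta^*}h/c_0$, so that $\nu^2\ge(1-\epsilon)V(\boldsymbol\beta^*,\sigma)$. Since $\bar\sigma=o(N^{-1/3})$, we have $\bar\sigma^t-\bar\sigma=O(\bar\sigma\nu)=o(1/N)$ for fixed $t$.

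Apply Proposition 1 to $(\boldsymbol\beta^t,\bar\sigma^t)$ with
$$J=\operatorname{supp}(\boldsymbol\beta^*)\cup\{j\},\qquad k=s-|J|\sim s,\qquad W=\lfloor p/s\rfloor .$$
The expression in braces is $\{1-(1-\epsilon)c_a/c_0+o(1)\}\log p$, while $\log k=o(\log p)$. For a small fixed $a$, the distance tends to zero.

Each $\boldsymbol\beta^t+\mathbf w$ is $s$-sparse, has $j$-th entry $\beta_j^t$, and lies within $O(\bar\sigma)$ of $\boldsymbol\beta^*$. The limit superior in the theorem is thus at most $2\Phi(z/\sqrt{1-\epsilon})-1$. Let $\epsilon\to0$. ∎

*Proof of Theorem 3.* For $\sigma\le\sigma_0$ the upper bound is Theorem 2(i). For larger $\sigma$ it follows from $|\beta_j^0|\le M$. If $\sigma>N^{-1/3}$, the term $\sigma^2$ dominates the other two. It therefore suffices to prove the following two lower bounds.

*The bound $c\sqrt{\tau/N}$ for $\sigma\le N^{-1/3}$.* Take $\boldsymbol\beta^*=\mathbf 0$, $J=\{j\}$, $k=s-1$, $W=\lfloor p/s\rfloor$, $a=2/3$, and
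$$\bar\sigma=\sigma+\frac{k\log W}{10c_aN}\asymp\tau .$$
Then $\bar\sigma^t=\bar\sigma$. The distance in Proposition 1 is at most $2sW^{-0.36}$, which tends to zero because $p\ge s^4$. Apply Lemma S3 with any $z$ such that $2\Phi(z)-1<1-\alpha$. This gives $\mathcal L_\alpha\ge z\nu\asymp\sqrt{\tau/N}$ for large $N$.

*The bound $c\sigma^2$.* Let $x_j=1$, and let the other entries of $\mathbf x$ be independent standard normals. Fix a smooth odd function $\Delta\not\equiv0$ supported in $[-1,1]$, with $t\Delta(t)\ge0$ and $|\Delta|+|\Delta'|\le\phi(1)/2$. Split the range of one Gaussian covariate into $N^3$ equiprobable cells, and give each cell a sign $\chi$. Within a cell, let
$$v\ \text{ have density }\ \phi(v)(1+\tfrac12\chi\sin v),\qquad P(y=1\mid v,\mathbf x)=(\Phi+\chi\Delta)(v/\sigma).$$
The function $\Phi+\chi\Delta$ is a distribution function with mean zero and density between $\phi/2$ and $3\phi/2$. Every assignment of signs therefore gives a model in $\mathcal P(s,\sigma)$, with $\boldsymbol\beta^0=\mathbf 0$ and $\mathbf H=\phi(0)\mathbf I$.

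Average the law of one observation over a uniform sign. The result $\bar P$ has $v\sim N(0,1)$ independent of $\mathbf x$, and $\bar P(y=1\mid v,\mathbf x)=\bar G(v/\sigma)$, where
$$\bar G(t)=\Phi(t)+\tfrac12\sin(\sigma t)\Delta(t).$$
This is again a distribution function with density between $\phi/2$ and $3\phi/2$. Its mean is $-\tfrac12\int\sin(\sigma t)\Delta(t)dt$. Centering the noise shows that $\bar P\in\mathcal P(s,\sigma)$, with $\boldsymbol\beta^0=d\,\mathbf e_j$, $\mathbf H=\phi(d)\mathbf I$ and
$$d=\frac\sigma2\int\sin(\sigma t)\Delta(t)\,dt\asymp\sigma^2 .$$

Draw the cell signs independently. With probability at least $1-1/N$, no two observations share a cell. The mixture law of the sample is hence within $1/N$ of $\bar P^N$ in total variation. An interval of half-length less than $d/2$ cannot contain both $0$ and $d$. Since $\alpha<1/2$, it follows that $\mathcal L_\alpha\ge d/2$ for large $N$. ∎

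### S6. Proofs of Theorem 4(i) and Corollary 1

The exact constant requires almost all observations to be used both for fitting and for debiasing. The next lemma permits this. Its fit is a minimum complexity estimator in the sense of Barron and Cover (1991).

Let $\mathbf x\sim N(\mathbf 0,\mathbf I_p)$, and let $(\zeta,z)$ be jointly normal standard variables independent of $\mathbf x$. Suppose that
$$Y=\mathbf x^\top\boldsymbol\beta+\zeta\sin\omega_0,\quad y=\operatorname{sgn}Y,\quad\|\boldsymbol\beta\|_0\le s,\quad\|\boldsymbol\beta\|_2=\cos\omega_0,\quad d=\operatorname{Cov}(z,Y).$$
For $\boldsymbol\vartheta\ne\mathbf 0$ put $\omega(\boldsymbol\vartheta)=\arccos(\boldsymbol\beta^\top\boldsymbol\vartheta/\|\boldsymbol\vartheta\|_2)\ge\omega_0$. The classifier $\operatorname{sgn}(\mathbf x^\top\boldsymbol\vartheta)$ errs with probability $\omega(\boldsymbol\vartheta)/\pi$.

We observe $n$ copies of $(\mathbf x,z,y)$. Let $\ell(\boldsymbol\vartheta)=-\sum_i\log\Phi(y_i\mathbf x_i^\top\boldsymbol\vartheta)$, and let $\mathcal G$ be the set of $s$-sparse vectors with entries in $n^{-7}\mathbb Z\cap[-n,n]$. For fixed $\epsilon>0$ define
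$$\widehat{\boldsymbol\vartheta}\in\arg\min_{\boldsymbol\vartheta\in\mathcal G}\{\ell(\boldsymbol\vartheta)+(1+\epsilon)\|\boldsymbol\vartheta\|_0\log p\},\qquad\widehat\omega=\frac\pi n\#\{i:y_i\mathbf x_i^\top\widehat{\boldsymbol\vartheta}<0\},$$
$$\widehat\psi_i=y_i\lambda\big(y_i\mathbf x_i^\top\widehat{\boldsymbol\vartheta}\cot\widehat\omega/\|\widehat{\boldsymbol\vartheta}\|_2\big),\qquad\widehat d=\frac1{c_0n}\sum_i\widehat\psi_iz_i .$$

**Lemma S4.** *Suppose that $\log n=o(\log p)$, $s\log p=O(n\omega_0)$, $\omega_0\to0$ and $d=O(\sqrt{\omega_0/n})$. Then $\widehat\omega/\omega(\widehat{\boldsymbol\vartheta})\to1$ in probability, and*
$$\omega(\widehat{\boldsymbol\vartheta})\le\{1+o_P(1)\}\Big\{\omega_0+\frac{(1+\epsilon)s\log p}{c_0n}\Big\},\qquad\frac{\widehat d-d}{\sqrt{\widehat\omega/(c_0n)}}\xrightarrow{d}N(0,1).$$

*Proof.* All events below have probability tending to one.

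*Step 1: the fit lies in a small deterministic set.* Let $J$ be the support of $\boldsymbol\beta$. We may assume that $|x_{ik}|\le n$ for all $i\le n$ and $k\in J$. Consider a vector supported in $J$ with entries in $[-n,n]$. Since $\lambda(t)\le1+|t|$, rounding it to the grid changes $\ell$ by at most one and does not enlarge its support.

For $\boldsymbol\vartheta\in\mathcal G$ put
$$k(\boldsymbol\vartheta)=\|\boldsymbol\vartheta_{J^c}\|_0,\qquad\boldsymbol\vartheta^\circ=\boldsymbol\vartheta_J/(1+\|\boldsymbol\vartheta_{J^c}\|_2^2)^{1/2}.$$
The covariates outside $J$ are independent of $(\mathbf x_J,y)$. Integrating them out gives $\mathbb E\exp\{\ell(\boldsymbol\vartheta^\circ)-\ell(\boldsymbol\vartheta)\}=1$. At most $p^kn^{18s}$ grid points have $k(\boldsymbol\vartheta)=k$. By Markov's inequality and a union bound,
$$\ell(\boldsymbol\vartheta)\ge\ell(\boldsymbol\vartheta^\circ)-k(\boldsymbol\vartheta)\log p-20s\log n\qquad\text{for all }\boldsymbol\vartheta\in\mathcal G .$$
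Comparing the objective at $\widehat{\boldsymbol\vartheta}$ with its value at the rounding of $\widehat{\boldsymbol\vartheta}^\circ$ gives
$$\epsilon\,k(\widehat{\boldsymbol\vartheta})\log p\le20s\log n+1 .$$
Let $\mathcal G_0$ be the set of grid points that satisfy this inequality. Then $\log|\mathcal G_0|=O(s\log n)=o(n\omega_0)$.

*Step 2: a first bound on the angle.* The true probit parameter is $\boldsymbol\beta/\sin\omega_0$, which has norm $\cot\omega_0\le n$. Compare the objective at $\widehat{\boldsymbol\vartheta}$ with its value at the rounding of this vector. By (S.4), (S.5) and Chebyshev's inequality,
$$\ell(\widehat{\boldsymbol\vartheta})\le\{1+o_P(1)\}nc_0\omega_0+(1+\epsilon)s\log p.\tag{S.6}$$
The right side is $o(n)$, so $\widehat{\boldsymbol\vartheta}\ne\mathbf 0$.

The number of mistakes of a fixed $\boldsymbol\vartheta\ne\mathbf 0$ is binomial with mean $n\omega(\boldsymbol\vartheta)/\pi\ge n\omega_0/\pi$. Chernoff's bound over $\mathcal G_0$ gives $|\widehat\omega/\omega(\widehat{\boldsymbol\vartheta})-1|\le\epsilon_n$ for a deterministic sequence $\epsilon_n\to0$. Each mistake adds at least $\log2$ to $\ell$, so (S.6) implies $\omega(\widehat{\boldsymbol\vartheta})\le C\omega_0$.

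*Step 3: uniform laws of large numbers.* Consider all pairs $(\boldsymbol\vartheta,\omega')$ such that
$$\boldsymbol\vartheta\in\mathcal G_0\setminus\{\mathbf 0\},\qquad\omega=\omega(\boldsymbol\vartheta)\le C\omega_0,\qquad\omega'\in(\pi/n)\mathbb Z,\qquad|\omega'/\omega-1|\le\epsilon_n .$$
There are $\exp\{o(n\omega_0)\}$ such pairs, and $(\widehat{\boldsymbol\vartheta},\widehat\omega)$ is one of them. For a fixed pair put
$$U=\mathbf x^\top\boldsymbol\vartheta/\|\boldsymbol\vartheta\|_2,\qquad X=yU\cot\omega,\qquad\psi=y\lambda(\varrho X),\qquad\varrho=\cot\omega'/\cot\omega\to1 .$$
Write $Y=U\cos\omega+U'\sin\omega$, where $U'$ is standard normal and independent of $U$. Then $X$ has the law (S.4) with $\kappa=\tan\omega$. Also,
$$\zeta=(\sin\omega_0/\sin\omega)\,U'+U'',$$
where $U''$ is centered normal, has variance at most one, and is independent of $(U,U')$.

Given $(U,y)$, the variable $yU'$ is a standard normal conditioned to exceed $-X$. Its mean is $\lambda(X)$, and its $q$-th absolute moment is at most $\{C\sqrt q+\max(-X,0)\}^q$. By dominated convergence, uniformly over the pairs,
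$$-\mathbb E\log\Phi(X)\sim c_0\omega,\qquad\mathbb E\psi^2\sim c_0\omega,\qquad\mathbb E\psi\zeta=\frac{\sin\omega_0}{\sin\omega}\mathbb E\{\lambda(\varrho X)\lambda(X)\}\sim c_0\omega_0 .$$

The functions $\lambda$ and $-\log\Phi$ are at most $C\phi(x)$ for $x\ge0$. For $x<0$ they are at most $1+|x|$ and $C(1+x^2)$, respectively. By (S.4), each of the three variables above has $q$-th absolute moment at most $q!\,C^q\omega_0$. Bernstein's inequality and a union bound show that their sample averages are within $o_P(\omega_0)$ of their means, uniformly over the pairs.

*Step 4: the sharp bound on the angle.* For fixed $\boldsymbol\vartheta$, the conditional probability of the observed label given $U$ is $\Phi(X)$. Hence
$$\mathbb E\exp\Big\{-\sum_i\log\Phi(X_i)-\ell(\boldsymbol\vartheta)\Big\}=1 .$$
Markov's inequality, a union bound and Step 3 give $\ell(\widehat{\boldsymbol\vartheta})\ge nc_0\,\omega(\widehat{\boldsymbol\vartheta})-o_P(n\omega_0)$. Together with (S.6), this proves the bound on $\omega(\widehat{\boldsymbol\vartheta})$.

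*Step 5: normality.* Put $r=d/\sin\omega_0$, which tends to zero. Write $z=r\zeta+\sqrt{1-r^2}\,z'$, where $z'$ is standard normal and independent of $(\mathbf x,\zeta)$. The $\widehat\psi_i$ depend only on the pairs $(\mathbf x_i,y_i)$. Therefore
$$\sum_i\widehat\psi_iz_i=r\sum_i\widehat\psi_i\zeta_i+\sqrt{1-r^2}\Big(\sum_i\widehat\psi_i^2\Big)^{1/2}G,$$
where $G$ is exactly standard normal. By Step 3, the first term is $\{1+o_P(1)\}nc_0d$, and $\sum_i\widehat\psi_i^2=\{1+o_P(1)\}nc_0\widehat\omega$. The conclusion follows because $d=O(\sqrt{\omega_0/n})$. ∎

*Proof of Theorem 4(i).* Fix a small $\epsilon>0$ and run Algorithm 1 on the first $\lfloor\epsilon N\rfloor$ observations. By Theorems 1 and 2, this gives
$$t=\widetilde\beta_j=\beta_j+O_P(\sqrt{\tau/N}),\qquad\widehat R=R_{\widehat{\boldsymbol\beta}_b}=R_{\boldsymbol\beta}+o_P(1).$$
Condition on these observations. By tightness, it suffices to treat $|t-\beta_j|\le C\sqrt{\tau/N}$ for an arbitrary fixed $C$.

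For each of the remaining $n$ observations, draw an independent standard normal $G$ and form
$$v'=\frac{v+tx_j}{\sqrt{1+t^2}},\qquad z=\frac{x_j-tv}{\sqrt{1+t^2}},\qquad v''=\sqrt{1-\epsilon^2h^2}\,v'+\epsilon hG .$$
Let $\mathbf x'$ be $\mathbf x$ with $x_j$ replaced by $v''$. Then $v'=\sqrt{1-\epsilon^2h^2}\,v''+\epsilon hG'$, where $\mathbf x',z,G',\xi$ are independent and standard normal. Moreover,
$$v+\beta_jx_j=a_1v'+d_1z,\qquad d_1=\frac{\beta_j-t}{\sqrt{1+t^2}}=o(\tau),\qquad a_1^2+d_1^2=1+\beta_j^2 .$$

Put $R'=(R_{\boldsymbol\beta}^2+\sigma^2)^{1/2}$ and $Y=(v+\mathbf x^\top\boldsymbol\beta+\sigma\xi)/R'$. The triple $(\mathbf x',z,y)$ follows the model of Lemma S4 with sparsity $s+1$ and
$$d=d_1/R',\qquad\sin\omega_0=(a_1^2\epsilon^2h^2+d_1^2+\sigma^2)^{1/2}/R'.$$
For fixed $\epsilon$ we have $\omega_0\asymp\tau$, so the conditions of the lemma hold. In addition, $\omega_0\le\sigma/R_{\boldsymbol\beta}+\epsilon h+o(\tau)$.

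Since $\beta_j=t+\sqrt{1+t^2}\,R'd$, define
$$\check\beta_j=t+\sqrt{1+t^2}\,\widehat R\,\widehat d,\qquad\check\nu^2=(1+t^2)\widehat R^2\,\widehat\omega/(c_0n).$$
Lemma S4 gives the normal limit. As $n\ge(1-\epsilon)N$ and $s\to\infty$, it also gives $\check\nu^2\le\{1+C\epsilon+o_P(1)\}V(\boldsymbol\beta,\sigma)$, with $C$ independent of $\epsilon$. Rescaling $\epsilon$ completes the proof. ∎

*Proof of Corollary 1.* For the upper bound, replace $v$ by $v''=\sqrt{1-\epsilon^2h^2}\,v+\epsilon hG$. Apply Lemma S4 to the covariates $(v'',\mathbf x)$ with $d=0$. Here $\sin\omega_0=\epsilon h/R_{\boldsymbol\beta}$, so the fitted classifier errs with probability at most $\{1+C\epsilon+o_P(1)\}e_N$. Using $v$ instead of $v''$ for prediction changes this by $O(\epsilon h)$.

For the lower bound, append $n'=\lfloor\epsilon N\rfloor$ test observations to the sample. Apply Proposition 1 to all $N+n'$ observations, with
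$$\boldsymbol\beta=\mathbf 0,\qquad k=s,\qquad W=\lfloor p/s\rfloor,\qquad\bar\sigma=(1-2\epsilon)h/c_0 .$$
For a small fixed $a$, the distance tends to zero. Under $P_{\mathbf 0,\bar\sigma}$, every classifier errs with probability at least $\arctan(\bar\sigma)/\pi$. Since $n'\bar\sigma\to\infty$, it makes at least $(1-\epsilon)n'\bar\sigma/\pi$ test mistakes with probability tending to one. The same then holds under the separable mixture.

By the binomial law of large numbers, the misclassification probability under the mixture exceeds $(1-2\epsilon)\bar\sigma/\pi=(1-2\epsilon)^2e_N$ with probability tending to one. Since $\epsilon$ is arbitrary, the result follows. ∎

## References

Barron, A. R. and T. M. Cover (1991). Minimum complexity density estimation. *IEEE Transactions on Information Theory 37*, 1034–1054.

Cai, T. T. and Z. Guo (2017). Confidence intervals for high-dimensional linear regression: minimax rates and adaptivity. *The Annals of Statistics 45*, 615–646.

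Cortes, C. and V. Vapnik (1995). Support-vector networks. *Machine Learning 20*, 273–297.

Eftekhari, H., M. Banerjee, and Y. Ritov (2021). Inference in high-dimensional single-index models under symmetric designs. *Journal of Machine Learning Research 22*.

Gao, J., L. Peng, X. Guo, and H. Lian (2026). Renewable lasso without batch-number constraints: a gradient-enhanced approach. arXiv:2606.11738.

Han, R., L. Luo, Y. Luo, Y. Lin, and J. Huang (2024). Adaptive debiased lasso in high-dimensional generalized linear models with streaming data. arXiv:2405.18284.

Hayashi, M. (2006). General nonasymptotic and asymptotic formulas in channel resolvability and identification capacity and their application to the wiretap channel. *IEEE Transactions on Information Theory 52*, 1562–1575.

Hsu, D. and A. Mazumdar (2024). On the sample complexity of parameter estimation in logistic regression with normal design. *Conference on Learning Theory*.

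Jacques, L., J. N. Laska, P. T. Boufounos, and R. G. Baraniuk (2013). Robust 1-bit compressive sensing via binary stable embeddings of sparse vectors. *IEEE Transactions on Information Theory 59*, 2082–2102.

Jain, P., A. Tewari, and P. Kar (2014). On iterative hard thresholding methods for high-dimensional M-estimation. *Advances in Neural Information Processing Systems 27*.

Joseph, A. and A. R. Barron (2014). Fast sparse superposition codes have near exponential error probability for $R<C$. *IEEE Transactions on Information Theory 60*, 919–942.

Koo, J.-Y., Y. Lee, Y. Kim, and C. Park (2008). A Bahadur representation of the linear support vector machine. *Journal of Machine Learning Research 9*, 1343–1368.

Kuchelmeister, F. and S. van de Geer (2024). Finite sample rates for logistic regression with small noise or few samples. *Sankhya A*.

Lewbel, A. (2000). Semiparametric qualitative response model estimation with unknown heteroscedasticity or instrumental variables. *Journal of Econometrics 97*, 145–177.

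Lian, H. and Z. Fan (2018). Divide-and-conquer for debiased $l_1$-norm support vector machine in ultra-high dimensions. *Journal of Machine Learning Research 18*, 1–26.

Matsumoto, N. and A. Mazumdar (2025). Learning sparse generalized linear models with binary outcomes via iterative hard thresholding. arXiv:2502.18393.

Opper, M. and D. Haussler (1991). Generalization performance of Bayes optimal classification algorithm for learning a perceptron. *Physical Review Letters 66*, 2677–2680.

Rao, H., X. Guo, H. Lian, and H. Qi (2025). Estimation and inference for density-convoluted support vector machine with streaming data. *Statistica Sinica*, preprint, doi:10.5705/ss.202025.0083.

Reeves, G., J. Xu, and I. Zadik (2019). The all-or-nothing phenomenon in sparse linear regression. *Conference on Learning Theory*.

Robins, J. M. and Y. Ritov (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Statistics in Medicine 16*, 285–319.

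Rybak, J., H. Battey, and W.-X. Zhou (2025). On inference for the support vector machine. *Journal of Machine Learning Research 26*(85), 1–54.

Scarlett, J. and V. Cevher (2017). Limits on support recovery with probabilistic models: an information-theoretic framework. *IEEE Transactions on Information Theory 63*, 593–620.

van de Geer, S., P. Bühlmann, Y. Ritov, and R. Dezeure (2014). On asymptotically optimal confidence regions and tests for high-dimensional models. *The Annals of Statistics 42*, 1166–1202.

van der Vaart, A. W. and J. A. Wellner (1996). *Weak Convergence and Empirical Processes*. Springer.

von Bahr, B. and C.-G. Esseen (1965). Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. *The Annals of Mathematical Statistics 36*, 299–303.

Wang, B., L. Zhou, Y. Gu, and H. Zou (2023). Density-convoluted support vector machines for high-dimensional classification. *IEEE Transactions on Information Theory 69*, 2523–2536.

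Zhang, C.-H. and S. S. Zhang (2014). Confidence intervals for low dimensional parameters in high dimensional linear models. *Journal of the Royal Statistical Society, Series B 76*, 217–242.

Zhou, S., J. Xia, and J. Zhang (2026). Statistical inference for smoothed support vector machines in high dimensions: from offline to online data. arXiv:2605.15911.
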